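\documentclass[11pt,leqno]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\spa}{span}

\title{One change of basis prescribes GMRES residual norms\\
and admissible harmonic Ritz values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
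We give a short, self-contained proof that the residual norms of GMRES and any
harmonic Ritz values admissible for them can be prescribed together, the main
result of [Du, arXiv:1604.06923]. The required matrix is a companion matrix,
written in a basis that is read off from the data.
\end{abstract}

\section{Introduction}
The GMRES method \cite{SS} solves a nonsingular linear system by minimizing the
residual norm over Krylov subspaces. By the work of Greenbaum and Strako\v{s}
\cite{GS} and of Greenbaum, Pt\'ak, and Strako\v{s} \cite{GPS}, every
nonincreasing convergence curve can occur with any nonzero eigenvalues. Arioli,
Pt\'ak, and Strako\v{s} \cite{APS} described all systems with a given curve and
spectrum. Duintjer Tebbens and Meurant \cite{DM} prescribed the Ritz values as
well, and left open the corresponding question for harmonic Ritz values.

Du \cite{Du} gave the answer: the only restrictions on the (nonzero) harmonic
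Ritz values come from whether or not each step stagnates. His argument takes a
QR factorization of the Arnoldi Hessenberg matrix, obtains the unitary factor
from the residual norms, and finds the triangular factor column by column from
inverse eigenvalue problems. For their solvability it appeals to a generic
result of Helton, Rosenthal, and Wang \cite{HRW}. Du, Duintjer Tebbens, and
Meurant \cite{DDM} proved the theorem, and parametrized all solutions, through
a factorization of the Hessenberg matrix into triangular and companion
matrices. Du, Huang, and Wang \cite{DHW} gave another proof by solving inverse
eigenvalue problems for Hessenberg--triangular pencils.\footnote{The methods of
\cite{DDM,DHW} are summarized from memory; their full texts were not at hand.}

The proof in this note does not construct the Hessenberg matrix or its factors,
and it solves no inverse eigenvalue problems for submatrices. The harmonic Ritz
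values specify the residual polynomials. We take the scaled differences of
consecutive polynomials as an orthonormal basis, and a telescoping sum then
displays every residual. Repeated values need no separate treatment, and a
stagnating step only requires a monomial in place of a zero difference.

The ingredients are known. Harmonic Ritz values were identified with the zeros
of the residual polynomials by Freund \cite{F}; see also \cite{GR}. The use of
a companion matrix, and the expansion of the right-hand side in an orthonormal
basis of the Krylov residual spaces, come from \cite{GPS,APS}. Matalon and
Spillane \cite[Theorem 10]{MS} also declare a suitable basis orthonormal, in
order to prescribe a convergence curve for weighted GMRES. Our contribution is
the observation that the particular basis \eqref{w} settles all steps at once.

Section 2 recalls two known facts and proves them. Section 3 contains the
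theorem and the construction. No cited result is used in the proofs.

As for notation, $\bA^*$ is the conjugate transpose of $\bA$, $\bA_k$ is its
leading $k\times k$ block, and $\wt\bA_k$ consists of its first $k$ columns.
The columns of the identity matrix $\mb I$ are $\be_1,\be_2,\ldots$, and
$\|\cdot\|$ is the Euclidean norm.

\section{Preliminaries}
By a \emph{pair} $\{\bA,\bb\}$ we mean a nonsingular $\bA\in\CC^{n\times n}$
and a unit vector $\bb\in\CC^n$ whose Krylov subspaces
\[
\cK_k=\spa\{\bb,\bA\bb,\ldots,\bA^{k-1}\bb\},\qquad \cK_0=\{\mb 0\},
\]
satisfy $\cK_n=\CC^n$. Thus the Arnoldi process runs for $n$ steps. We apply
GMRES to $\bA\mb x=\bb$ with initial guess zero. Its $k$th residual $\br_k$ is
the unique shortest vector in
\begin{equation}\label{affine}
\bb+\bA\cK_k=\{p(\bA)\bb:\ \deg p\le k,\ p(0)=1\}.
\end{equation}
Equivalently, it is the unique vector of this set that is orthogonal to
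$\bA\cK_k$. Since $\cK_n=\CC^n$, we have $\br_{n-1}\ne\mb 0$ and $\br_n=\mb 0$.

The Arnoldi process gives $\bA\bV=\bV\bH$ with $\bV$ unitary, $\bV\be_1=\bb$,
and $\bH$ irreducible upper Hessenberg; the columns of $\wt\bV_k$ span $\cK_k$.
The \emph{harmonic Ritz values} at step $k$ are the eigenvalues of the pencil
\begin{equation}\label{pencil}
\wt\bH_k^*\wt\bH_k-z\bH_k^*=(\bA\wt\bV_k)^*(\bA-z\mb I)\wt\bV_k.
\end{equation}
They are the zeros of its determinant, counted with multiplicity and completed
by copies of $\infty$ to an unordered $k$-tuple
$\Theta^{(k)}=(\theta_1^{(k)},\ldots,\theta_k^{(k)})$. None of them is zero,
because $\bA\wt\bV_k$ has full column rank. We let $\Theta^{(0)}$ be empty.

The first proposition is Freund's characterization \cite{F}, in a form that
includes multiple and infinite values.

\begin{proposition}\label{zeros}
Let $1\le k\le n$ and $\br_k=p(\bA)\bb$, where $\deg p\le k$ and $p(0)=1$. Then
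$\Theta^{(k)}$ consists of the zeros of $p$, with multiplicity, and $k-\deg p$
copies of $\infty$.
\end{proposition}

\begin{proof}
Write $p(z)=1-c_1z-\cdots-c_kz^k$ and $\mb c=(c_1,\ldots,c_k)^T$, and put
\[
\bK=[\bb,\bA\bb,\ldots,\bA^{k-1}\bb],\qquad
\mb M=[\mb c,\be_1,\ldots,\be_{k-1}]\in\CC^{k\times k}.
\]
Comparing columns gives $\bK=\bA\bK\mb M+\br_k\be_1^*$. Since
$(\bA\bK)^*\br_k=\mb 0$,
\[
(\bA\bK)^*(\bA-z\mb I)\bK=(\bA\bK)^*(\bA\bK)\,(\mb I-z\mb M).
\]
The left side is congruent to \eqref{pencil} by a constant matrix, as the
columns of $\bK$ and of $\wt\bV_k$ are both bases of $\cK_k$. So the
determinant of \eqref{pencil} is a nonzero constant times
$\det(\mb I-z\mb M)$. This companion determinant equals $p(z)$: adding
$z^{j-1}$ times row $j$ to the first row, for $j=2:k$, turns that row into
$(p(z),0,\ldots,0)$, and the trailing block is unit upper triangular.
\end{proof}

The second proposition (see \cite{Du,DDM}) describes the effect of stagnation.
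It serves only to show that the hypothesis of the theorem is necessary.

\begin{proposition}\label{necessary}
Let $1\le k\le n$. If $\|\br_k\|<\|\br_{k-1}\|$, then
$\infty\notin\Theta^{(k)}$. If $\|\br_k\|=\|\br_{k-1}\|$, then
$\Theta^{(k)}=(\Theta^{(k-1)},\infty)$.
\end{proposition}

\begin{proof}
If $\infty\in\Theta^{(k)}$, then $\deg p<k$ in Proposition \ref{zeros}, so
$\br_k\in\bb+\bA\cK_{k-1}$ and $\|\br_k\|\ge\|\br_{k-1}\|$. If the two norms are
equal, then $\br_k=\br_{k-1}$ by uniqueness of the shortest vector, and
Proposition \ref{zeros} applies at step $k$ with the polynomial of step $k-1$.
\end{proof}

\section{Prescribed residual norms and harmonic Ritz values}
Fix numbers
\begin{equation}\label{f}
1=f_0\ge f_1\ge\cdots\ge f_{n-1}>f_n=0,
\end{equation}
and let $\Theta=\{\Theta^{(1)},\ldots,\Theta^{(n)}\}$, where now $\Theta^{(k)}$
is any unordered $k$-tuple with entries $\theta_j^{(k)}$ in
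$(\CC\setminus\{0\})\cup\{\infty\}$. Following \cite{Du}, we say that $\Theta$
is \emph{admissible} for \eqref{f} if, for $k=1:n$,
\begin{itemize}
\item[(i)] $\infty\notin\Theta^{(k)}$ when $f_k<f_{k-1}$;
\item[(ii)] $\Theta^{(k)}=(\Theta^{(k-1)},\infty)$ when $f_k=f_{k-1}$.
\end{itemize}
By Proposition \ref{necessary}, no other set can accompany the residual norms
\eqref{f}.

\begin{theorem}\label{main}
Let $\Theta$ be admissible for the numbers \eqref{f}. Then there is a pair
$\{\bA,\bb\}$ of order $n$ for which GMRES has residual norm $f_k$ and harmonic
Ritz values $\Theta^{(k)}$ at every step $k=1:n$.
\end{theorem}

\begin{proof}
Put $p_0=1$ and, for $k=1:n$, with the convention $z/\infty=0$,
\[
p_k(z)=\prod_{j=1}^k\Bigl(1-\frac{z}{\theta_j^{(k)}}\Bigr),\qquad
g_k=\sqrt{f_{k-1}^2-f_k^2}.
\]
Admissibility says that $\deg p_k=k$ if $g_k>0$ and that $p_k=p_{k-1}$ if
$g_k=0$. Hence the polynomials
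\begin{equation}\label{w}
w_k=\begin{cases}(p_{k-1}-p_k)/g_k, & g_k>0,\\ z^k, & g_k=0,\end{cases}
\end{equation}
satisfy
\begin{equation}\label{wprop}
w_k(0)=0,\qquad \deg w_k=k,\qquad p_{k-1}-p_k=g_kw_k.
\end{equation}
In particular, $w_1,\ldots,w_k$ span the same space as $z,\ldots,z^k$.

Since $g_n>0$, the polynomial $p_n$ has degree $n$. Let $\bC$ be its companion
matrix, defined by $\bC\be_j=\be_{j+1}$ for $j<n$ and $p_n(\bC)\be_1=\mb 0$. It
is nonsingular because $p_n(0)\neq0$, and its columns are
$\bC\be_1,\ldots,\bC^n\be_1$. Therefore
$\bW=[w_1(\bC)\be_1,\ldots,w_n(\bC)\be_1]$ is nonsingular too. Define
\begin{equation}\label{Ab}
\bA=\bW^{-1}\bC\bW,\qquad \bb=\bW^{-1}\be_1.
\end{equation}
Then $p_n(\bA)\bb=\mb 0$ and $w_k(\bA)\bb=\bW^{-1}w_k(\bC)\be_1=\be_k$, so that
\[
\bA\cK_k=\spa\{\be_1,\ldots,\be_k\},\qquad k=1:n.
\]
In particular $\cK_n=\CC^n$. Summing the last identity in \eqref{wprop} over
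the steps after $k$ gives
\begin{equation}\label{tail}
p_k(\bA)\bb=g_{k+1}\be_{k+1}+\cdots+g_n\be_n,\qquad k=0:n.
\end{equation}
This vector has norm $f_k$; for $k=0$ this shows that $\|\bb\|=1$. It lies in
the set \eqref{affine} and is orthogonal to $\bA\cK_k$, so it is the residual
$\br_k$. By Proposition \ref{zeros}, the harmonic Ritz values at step $k$ are
$\Theta^{(k)}$.
\end{proof}

\begin{remark}
Let $\mb T$ be the upper triangular matrix whose $(j,k)$ entry is the
coefficient of $z^j$ in $w_k$. Then $\bW=\bC\mb T$, so \eqref{Ab} and
\eqref{tail} give
\[
\bA=\mb T^{-1}\bC\mb T,\qquad \bb=(g_1,\ldots,g_n)^T.
\]
This is a member of the family in \cite[Theorem 2.1]{APS}, with an explicit
triangular factor. It is real if every $\Theta^{(k)}$ is invariant under
conjugation. To obtain a solution of the form $\{\bH,\be_1\}$, as in \cite{Du},
pass to $\{\bV^*\bA\bV,\bV^*\bb\}$. This changes neither the residual norms nor
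the pencils \eqref{pencil}.
\end{remark}

\begin{remark}
The same construction yields all solutions; compare the parametrization in
\cite{DDM}. Only \eqref{wprop} was used, so at a stagnating step $w_k$ may be
any polynomial of degree $k$ that vanishes at $0$. Conversely, let a pair
$\{\bA,\bb\}$ realize the data. Choose a unitary
$\mb U=[\mb u_1,\ldots,\mb u_n]$ with
$\spa\{\mb u_1,\ldots,\mb u_k\}=\bA\cK_k$ and $\mb u_k^*\bb\ge0$ for all $k$.
Then $\br_{k-1}-\br_k=g_k\mb u_k$, and $\mb u_k=w_k(\bA)\bb$ for some $w_k$ of
degree $k$ with $w_k(0)=0$. Proposition \ref{zeros} gives $\br_k=p_k(\bA)\bb$,
so \eqref{wprop} follows from the independence of $\bA\bb,\ldots,\bA^n\bb$. For
$\bK=[\bb,\ldots,\bA^{n-1}\bb]$ we have $\bA\bK=\bK\bC$ and $\mb U=\bK\bW$.
Hence $\{\mb U^*\bA\mb U,\mb U^*\bb\}$ is the pair \eqref{Ab} built from these
$w_k$. In particular, without stagnation the solution is unique up to a unitary
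change of basis.
\end{remark}

\end{document}
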